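# Divergence From Factorizable Distributions: Two-Sided Bounds for All Hierarchical Models With Nonbinary Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum of the information divergence from a hierarchical log-linear model is determined up to an absolute constant factor, for every model whose variables take at least three values. The upper bound of Matúš is shown to be tight to this extent, and the factor tends to one, uniformly over all models, as the smallest state space grows. The lower bounds can exceed by an arbitrarily large factor the divergence of every distribution with uniform marginals, so they cannot come from orthogonal arrays or ideal secret-sharing schemes. For binary variables no absolute factor exists. The upper bound keeps the correct order for them when it is at least a fixed fraction of the logarithm of the number of joint states.**

***Index Terms*—Exponential family, hierarchical model, information divergence, log-linear model, matroid, maximum likelihood, orthogonal array, random coding, Shannon entropy.**

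## I. Introduction

Let $X=\prod_{i\in N}X_i$ be a finite product of finite nonempty state spaces, and $\pi_I$ its projection onto $X_I=\prod_{i\in I}X_i$. A nonempty family $\mathcal A$ of subsets of $N$ defines the hierarchical log-linear model $\mathcal E=\mathcal E_{N,\mathcal A,X}$. It consists of the positive probability measures (PMs) $R$ on $X$ for which $\ln R(x)$ is a sum of functions of $\pi_Ix$, $I\in\mathcal A$. The divergence of a PM $P$ from the model is

$$D(P\|\mathcal E)=\inf_{R\in\mathcal E}D(P\|R),\qquad D(P\|R)=\sum_{x}P(x)\ln\frac{P(x)}{R(x)} .$$

This work compares the two numbers

$$M=\max_P D(P\|\mathcal E),\qquad W=\min_{I\in\mathcal A}\ln|X_{N\setminus I}| .$$

The maximization was introduced by Ay [2]. For exact values in special models and for algorithms see [1], [3], [9], [11].

Matúš proved that $M\le W$ for every model [8, Theorem 1 and Corollary 3] and analyzed the case of equality. For state spaces of equal size and without coloops, equality forces the marginals of a maximizer to the sets of $\mathcal A$ to be uniform. Matroid representations by partitions supply such maximizers. That analysis does not say how far $M$ can fall below $W$ when these structures are missing.

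The general lower bound available so far is that of Rauh [12, Theorem 28],

$$M\ge\ln\frac{|X|}{1+\dim\mathcal E}\ge W-\ln|\mathcal A| .\tag{1}$$

It settles the asymptotics for a fixed family $\mathcal A$ and growing state spaces, and orthogonal arrays improve on it in some cases. Neither method works uniformly in $\mathcal A$. If $n$ variables take $d$ values each, $\mathcal A$ consists of all sets of size $n-m$, and $n\ge2dm$, then both give at most $\ln 2d$, while $W=m\ln d$.

Section III turns the bound of Matúš into a two-sided estimate. By Theorem 2, there is an absolute constant $c>0$ such that

$$\max\Big\{c,\ 1-19\sqrt{\ln\ln d/\ln d}\Big\}\,W\le M\le W$$

for every $N$ and $\mathcal A$, provided all state spaces have at least $d\ge3$ elements. If they have exactly $d$ elements and $m=|N|-\max_{I\in\mathcal A}|I|$, then Theorem 1 gives

$$m(\ln d-3\ln\ln d-14)\le M\le m\ln d .$$

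Section IV shows that these values are in general out of reach of PMs with uniform marginals. It also treats binary variables. Theorem 3 shows that the assumption $d\ge3$ cannot be dropped, but that $M\ge c_\varepsilon W$ for arbitrary state spaces when $W\ge\varepsilon\ln|X|$. Interpretations and remaining questions are collected in Section V.

## II. Preliminaries

The marginal $\pi_Iu$ of a real function $u$ on $X$ is obtained by summing over the coordinates outside $I$. The norms $\|u\|_1$ and $\|u\|_2$ refer to the counting measure, and $u^+,u^-$ are the positive and negative parts of $u$. The uniform PM on a nonempty set $S\subseteq X$ is denoted by $U_S$, and $U=U_X$. Shannon entropy is denoted by $H$. By Jensen's inequality, every PM $P$ satisfies

$$\ln|X|-H(P)=D(P\|U)\le\ln\big(|X|\,\|P\|_2^2\big).\tag{2}$$

### A. Pairs With Common Marginals

Two PMs $P,Q$ form an *$\mathcal A$-pair* if $\pi_IP=\pi_IQ$ for all $I\in\mathcal A$. The following assertion is well known.

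*Lemma 1:* Every $\mathcal A$-pair satisfies $D(P\|\mathcal E)\ge H(Q)-H(P)$, and $M$ is the maximum of $H(Q)-H(P)$ over the $\mathcal A$-pairs.

*Proof:* For $R\in\mathcal E$, the function $\ln R$ has the same mean under $P$ and $Q$. Hence

$$D(P\|\mathcal E)=D(Q\|\mathcal E)+H(Q)-H(P).$$

For any $P$, the closure of $\mathcal E$ contains a PM $Q$ that forms an $\mathcal A$-pair with $P$ [8, Lemma 2]. This $Q$ has $D(Q\|\mathcal E)=0$. □

### B. First Reduction Lemma

For $d\ge2$ and $1\le m\le n$, let $M_d(n,m)$ denote the value of $M$ when $X=\mathbb Z_d^n$ and $\mathcal A$ consists of all sets of size $n-m$. These are the bases of a uniform matroid. The next lemma allows $n$ to be enlarged freely. The conditioning in its proof is that used for coloops in [8, Lemma 4].

*Lemma 2:* $M_d(n,m)\ge M_d(n+1,m)\ge\ln d$.

*Proof:* Let $P,Q$ on $\mathbb Z_d^{n+1}$ have equal marginals to all sets of size $n+1-m\ge1$. The last coordinate has the same distribution under both. Given any value of it with positive probability, the two conditional PMs have equal marginals to all sets of size $n-m$. The chain rule and Lemma 1 give $H(Q)-H(P)\le M_d(n,m)$.

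For the second inequality, take $Q=U$ and $P$ uniform on the words whose coordinates sum to zero. □

### C. Second Reduction Lemma

*Lemma 3:* For any model and any integer $d\ge2$, let

$$n_i=\lfloor\log_d|X_i|\rfloor,\qquad n=\sum_{i\in N}n_i,\qquad m=\min_{I\in\mathcal A}\sum_{i\in N\setminus I}n_i .$$

If $m\ge1$ then $M\ge M_d(n,m)$.

*Proof:* Injections $\mathbb Z_d^{n_i}\to X_i$ combine into an injection $\mathbb Z_d^n\to X$, which preserves entropies of PMs. For $I\in\mathcal A$, its composition with $\pi_I$ depends on at most $n-m$ coordinates. Thus two PMs on $\mathbb Z_d^n$ with equal marginals to all sets of size $n-m$ are mapped to an $\mathcal A$-pair, and Lemma 1 applies. □

## III. The Lower Bounds on the Maximum

The pairs are built from a function with vanishing marginals that has three parts. The first is a uniform PM, the second is small in $\|\cdot\|_1$, and the third is small in $\|\cdot\|_2$. The function is averaged over random translations. Their number is large enough to make the third part nearly constant, and small enough to keep the first part concentrated on a small fraction of $X$.

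### A. Random Translations

The averaging is a second-moment form of the covering argument that goes back to Wyner [14], applied here to a signed function.

*Lemma 4:* Let $K\ge1$, and let $S_0,\dots,S_r$ be nonempty subsets of $X=\mathbb Z_d^n$ with $|S_0|\le K^y|S_y|$ for $1\le y\le r$. Let real numbers $w_y$ and a real function $v$ be such that

$$u=U_{S_0}+\sum_{y=1}^r w_yU_{S_y}+v$$

has zero marginals to all sets of size $n-m$. If $L\ge1$,

$$\sum_{y=1}^r y|w_y|\le\eta\le\tfrac12\qquad\text{and}\qquad 4L^2e^L|S_0|\,\|v\|_2^2\le1,\tag{3}$$

then $M_d(n,m)\ge(1-2\eta)L-\eta\ln K-3$.

*Proof:* The values of $u$ sum to zero, so

$$\sigma=-\sum_xv(x)=1+\sum_yw_y\ge\tfrac12 .$$

By the Cauchy–Schwarz inequality $|X|\,\|v\|_2^2\ge\frac14$, and then (3) gives $|X|\ge e^L|S_0|$. Put

$$T=\Big\lceil\frac{|X|}{e^L|S_0|}\Big\rceil,\qquad \ell=\ln\frac{|X|}{T|S_0|},$$

so that $0<L-\ln2\le\ell\le L$.

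Let $\xi_1,\dots,\xi_T$ be independent and uniform on $X$. For a function $f$, write $\bar f(x)=T^{-1}\sum_{t}f(x-\xi_t)$. The expectation of $\bar f$ is $(\sum_xf(x))U$. Summing the variances of its values gives

$$\mathsf E\,\big\|\bar f-\mathsf E\bar f\big\|_2^2\le\|f\|_2^2/T .\tag{4}$$

Let $F=\bar v+\sigma U$ and $\phi=|X|^{1/2}\|F\|_2$. Then $\|F\|_1\le\phi$. By (3) and (4), $\mathsf E\phi^2\le e^\ell|S_0|\,\|v\|_2^2\le(2L)^{-2}$, whence $\mathsf E\phi\le1/(2L)$.

The nonnegative functions

$$p=\bar U_{S_0}+\sum_yw_y^+\bar U_{S_y}+F^+,\qquad q=\sigma U+\sum_yw_y^-\bar U_{S_y}+F^-$$

satisfy $p-q=\bar u$. They therefore have a common total mass $Z$, and $1\le Z\le1+\eta+\phi$. For every outcome of the translations, the PMs $P=p/Z$ and $Q=q/Z$ have equal marginals to all sets of size $n-m$.

The support $B$ of $\bar U_{S_0}$ has $U(B)\le e^{-\ell}$ and $P(B)\ge1/Z\ge1-\eta-\phi$. Coarsening to $B$ and its complement gives $D(P\|U)\ge P(B)\ell-\ln2$. Hence

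$$\mathsf E\,D(P\|U)\ge(1-\eta)(L-\ln2)-\tfrac12-\ln2 .\tag{5}$$

Let $\tau=\|F^-\|_1$. By convexity and $Z\ge1$,

$$D(Q\|U)\le\sum_yw_y^-D(\bar U_{S_y}\|U)+\tau D(F^-/\tau\,\|\,U),$$

where the last term is omitted if $\tau=0$. By (2), that term is at most $2\tau\ln(\phi/\tau)\le\phi$. By (2), (4) and Jensen's inequality,

$$\mathsf E\,D(\bar U_{S_y}\|U)\le\ln\Big(1+\frac{|X|}{T|S_y|}\Big)\le\ln(1+e^LK^y)\le y\,(L+\ln2K).$$

It follows that

$$\mathsf E\,D(Q\|U)\le\eta\,(L+\ln 2K)+\tfrac12 .\tag{6}$$

Since $H(Q)-H(P)=D(P\|U)-D(Q\|U)$, inequalities (5) and (6) show that some outcome has

$$H(Q)-H(P)\ge(1-2\eta)L-\eta\ln K-1-2\ln2 .$$

Lemma 1 completes the proof. □

### B. Functions of the Hamming Weight

A suitable $u$ is obtained from a polynomial in one variable. Multiplying a polynomial by alternating binomial coefficients is a standard source of functions with vanishing marginals, see [13].

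*Lemma 5:* Let $d\ge2$, $1\le m\le n$, and $n=a+r+k$ with integers $a\ge0$ and $r,k\ge1$. Put

$$\alpha=\frac rk,\qquad\beta=\frac{k}{\sqrt{(d-1)\,r\,(k+a)}} .\tag{7}$$

Let $G$ be a real polynomial of degree less than $m-a$ with $G(0)=1$. If $L\ge1$,

$$\sum_{y\ge1}y|G(-y)|\alpha^y\le\eta\le\tfrac12\qquad\text{and}\qquad2Le^{L/2}\sum_{z\ge1}|G(z)|\beta^z\le1,\tag{8}$$

then $M_d(n,m)\ge(1-2\eta)L-\eta\ln(edn/r)-3$.

*Proof:* Let $|x|$ be the number of nonzero coordinates of $x\in\mathbb Z_d^n$. The sphere $\Sigma_j=\{x:|x|=j\}$ has $\binom nj(d-1)^j$ elements. The polynomial $g(j)=\binom{n-j}{a}G(j-r)$ has degree less than $m$. Define

$$u_0(x)=g(|x|)\prod_{i=1}^nh(x_i),$$

where $h(0)=1$ and $h=-1/(d-1)$ elsewhere. The values of $h$ sum to zero.

The function $g(|x|)$ is a sum of terms that depend on fewer than $m$ coordinates each. Among any $m$ coordinates there is one on which a given term does not depend. Summation over that coordinate annihilates the corresponding term of $u_0$. Thus $u_0$ has zero marginals to all sets of size $n-m$.

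Now $u_0=\sum_j(-1)^j\binom njg(j)U_{\Sigma_j}$ and $\binom nj\binom{n-j}a=\binom na\binom{r+k}j$. Hence a multiple of $u_0$ equals

$$u=\sum_{z=-r}^k(-1)^z\omega_zG(z)\,U_{\Sigma_{r+z}},\qquad\omega_z=\binom{r+k}{r+z}\Big/\binom{r+k}{r}.$$

Lemma 4 is applied with $S_y=\Sigma_{r-y}$, with $w_y=(-1)^y\omega_{-y}G(-y)$, and with $v$ equal to the part of the sum where $z\ge1$.

For $1\le y\le r$,

$$\omega_{-y}=\prod_{i=0}^{y-1}\frac{r-i}{k+i+1}\le\alpha^y,\qquad\frac{|\Sigma_r|}{|\Sigma_{r-y}|}\le\prod_{i=0}^{y-1}\frac{dn}{r-i}\le\Big(\frac{edn}r\Big)^y .$$

The last step uses $r(r-1)\cdots(r-y+1)\ge(r!)^{y/r}\ge(r/e)^y$. So $K=edn/r$ is admissible.

For $1\le z\le k$,

$$\omega_z^2\,\frac{|\Sigma_r|}{|\Sigma_{r+z}|}=\prod_{i=0}^{z-1}\frac{(k-i)^2}{(d-1)(r+i+1)(k+a-i)}\le\beta^{2z},$$

because $(k-i)/(k+a-i)\le k/(k+a)$. The spheres are disjoint, so

$$|S_0|\,\|v\|_2^2\le\sum_{z\ge1}G(z)^2\beta^{2z}\le\Big(\sum_{z\ge1}|G(z)|\beta^z\Big)^2 .$$

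Thus (8) implies (3). □

When $\alpha$ and $\beta$ are both below one, the sums in (8) can be made exponentially small in the degree. The following lemma is proved in the Appendix.

*Lemma 6:* For $0<\theta<1$ there exist $A,b>0$ with this property. For every integer $s\ge1$, some real polynomial $G$ of degree less than $s$ satisfies $G(0)=1$ and

$$\sum_{z\in\mathbb Z}|z|\,|G(z)|\,\theta^{|z|}\le Ae^{-bs}.$$

*Corollary 1:* For $0<\theta<1$ and $K\ge1$ there exists $c(\theta,K)>0$ such that

$$M_d(n,m)\ge c(\theta,K)\,(m-a)$$

whenever the integers of Lemma 5 satisfy $a<m$, $\max\{\alpha,\beta\}\le\theta$ and $edn/r\le K$.

*Proof:* Take $G$ from Lemma 6 with $s=m-a$, and let $L=bs$ and $\eta=\frac14$. For $s\ge s_0$, where $s_0$ depends only on $\theta$ and $K$, the assumptions of Lemma 5 hold and

$$M_d(n,m)\ge\tfrac12bs-\tfrac14\ln K-3\ge\tfrac14bs .$$

For $s<s_0$, Lemma 2 gives $M_d(n,m)\ge(s/s_0)\ln2$. □

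### C. Tightness of the Upper Bound

For large $d$, an explicit polynomial recovers almost the whole upper bound.

*Theorem 1:* Let $N$ be a finite set, $\mathcal A$ a nonempty family of its subsets, and $m=|N|-\max_{I\in\mathcal A}|I|$. If all state spaces have the same cardinality $d\ge3$, then

$$m(\ln d-3\ln\ln d-14)\le M\le m\ln d .$$

*Proof:* The upper bound is [8, Corollary 3]. The lower bound is trivial for $m=0$, and it follows from Lemmas 2 and 3 for $m=1$. Assume that $m\ge2$ and that the left-hand side is positive. In particular, $\ln d>14$.

Let $\lambda=\lceil20\ln^2d\rceil$, $a=0$, $r=|N|$, $k=\lambda r$ and $n=r+k$. By Lemmas 2 and 3, $M\ge M_d(n,m)$. The numbers (7) satisfy

$$\alpha=\frac1\lambda,\qquad\beta^2=\frac\lambda{d-1}\le\frac{21\ln^2d}{d}\le\frac14 .$$

Put $s=\lfloor m/\ln d\rfloor+1$ and $t=m+1-s$. Then $1\le s,t\le m$, $m<s\ln d$ and $t\ge m-m/\ln d$. The polynomial

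$$G(z)=\prod_{i=1}^{s-1}\Big(1+\frac zi\Big)\prod_{i=1}^{t-1}\Big(1-\frac zi\Big)$$

has degree $m-1$ and $G(0)=1$. It vanishes at the other integers strictly between $-s$ and $t$. For integers $y\ge s$,

$$|G(-y)|=\binom{y-1}{s-1}\binom{y+t-1}{t-1}=\frac sy\binom ms\binom{y-s+m}{m}.$$

Symmetrically, $|G(z)|=\frac tz\binom mt\binom{z-t+m}m$ for integers $z\ge t$. The binomial series gives

$$\sum_{y\ge1}y|G(-y)|\alpha^y=s\binom ms\frac{\alpha^s}{(1-\alpha)^{m+1}},\tag{9}$$

$$\sum_{z\ge1}|G(z)|\beta^z\le\binom mt\frac{\beta^t}{(1-\beta)^{m+1}}\le8^m\beta^t .\tag{10}$$

In (9), use $s\le2^s$, $\binom ms\le(e\ln d)^s$ and $(1-\alpha)^{-m-1}\le e^{4m\alpha}\le e^{s/5}$. The sum is at most $(e^{6/5}/(10\ln d))^s$. Since $e^{6/5}<10/3$, the first condition of (8) holds with $\eta=1/(3\ln d)$.

For (10), let $\Lambda=\ln d-2\ln\ln d-\ln21$. Then $0<\Lambda\le\ln d$ and $\beta^2\le e^{-\Lambda}$, so

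$$-2\ln(8^m\beta^t)\ge m(\Lambda-1-\ln64)\ge m(\ln d-2\ln\ln d-9).$$

Take $L=m(\ln d-3\ln\ln d-11)$, which lies between $3m$ and $m\ln d$. As $m\ge2$,

$$2Le^{L/2}\,8^m\beta^t\le2m\ln d\cdot e^{-m}(\ln d)^{-m/2}\le2me^{-m}\le1 .$$

This gives the second condition of (8). Finally, $edn/r=ed(\lambda+1)\le d^2$, and Lemma 5 yields

$$M_d(n,m)\ge L-\tfrac23m-\tfrac23-3\ge L-3m .\qquad\square$$

The main result allows arbitrary families and state spaces of unequal sizes.

*Theorem 2:* There exists an absolute constant $c>0$ with this property. For every finite set $N$, every nonempty family $\mathcal A$ of its subsets, and all state spaces with $|X_i|\ge d\ge3$, $i\in N$,

$$\max\Big\{c,\ 1-19\sqrt{\ln\ln d/\ln d}\Big\}\,W\le M\le W .$$

*Proof:* Only the lower bound needs a proof, and $W>0$ can be assumed.

Consider first words of length $9n$ over $\mathbb Z_3$, with $a=0$, $r=4n$ and $k=5n$. In (7), $\alpha=\frac45$ and $\beta=\sqrt{5/8}<\frac45$. By Lemma 2 and Corollary 1,

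$$M_3(n,m)\ge M_3(9n,m)\ge c_0m,\qquad1\le m\le n,$$

where $c_0=c(\frac45,\frac{27e}4)$. Apply Lemma 3 with the base $3$. Since $|X_i|\ge3$, each $n_i$ is at least $\frac12\log_3|X_i|$, and so $m\ge W/\ln9$. This proves $M\ge cW$ with $c=c_0/\ln9$.

Next, let $\delta=\sqrt{\ln\ln d/\ln d}$ and assume $19\delta<1$. For $d\ge3$ this forces $\ln\ln d>1$, and then $\delta\ln d>19$. The integer $q=\lceil d^{\delta}\rceil$ is at least $3$ and satisfies

$$\delta\ln d\le\ln q\le2\delta\ln d,\qquad3\ln\ln q+14\le17\ln\ln d\le17\delta\ln q .$$

Apply Lemma 3 with the base $q$. Here $n_i\ln q\ge\ln|X_i|-\ln q\ge(1-2\delta)\ln|X_i|$, so $m\ln q\ge(1-2\delta)W$. By Theorem 1,

$$M\ge M_q(n,m)\ge(1-17\delta)\,m\ln q\ge(1-19\delta)W .\qquad\square$$

When $\mathcal A$ covers $N$, the entropic form of the upper bound [8, Corollary 2] reads $D(P\|\mathcal E)\le\min_{I\in\mathcal A}\sum_{i\notin I}H(\pi_iP)$. It is tight in a similar sense.

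*Corollary 2:* If $\ln3\le h_i\le\ln|X_i|$ for $i\in N$, then some PM $P$ has $H(\pi_iP)\le h_i$ for all $i$ and

$$D(P\|\mathcal E)\ge\frac c2\min_{I\in\mathcal A}\sum_{i\notin I}h_i .$$

*Proof:* Choose $Y_i\subseteq X_i$ with $\lfloor e^{h_i}\rfloor\ge3$ elements, so that $h_i/2\le\ln|Y_i|\le h_i$. Theorem 2 and Lemma 1 provide an $\mathcal A$-pair on $\prod_iY_i$ whose entropy difference is at least the right-hand side. It remains an $\mathcal A$-pair on $X$, and Lemma 1 applies again. □

## IV. Uniform Marginals and Binary Variables

### A. Distributions With Uniform Marginals

In this subsection, $X=\mathbb Z_d^n$ and $\mathcal A$ is the family of bases of the uniform matroid of rank $n-m$, $m\ge1$. Orthogonal arrays of strength $n-m$, and in particular partition representations of the matroid, give PMs with uniform marginals to all bases. The next lemma is a weak form of the bound of Friedman [6] and Bierbrauer [4]. A proof for arbitrary PMs is included for completeness.

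*Lemma 7:* If $n\ge2dm$ and $\pi_IP$ is uniform for all $I\in\mathcal A$, then $D(P\|\mathcal E)\le D(P\|U)\le\ln2d$.

*Proof:* The first inequality holds because $U\in\mathcal E$. Let $\hat P$ be the Fourier transform of $P$, normalized by $\hat P(0)=1$, and let $Y=\sum_\zeta|\hat P(\zeta)|^2=d^n\|P\|_2^2$. For each $i$,

$$\sum_{\zeta:\,\zeta_i=0}|\hat P(\zeta)|^2=d^{n-1}\|\pi_{N\setminus i}P\|_2^2\ge Y/d .$$

A nonzero $\zeta$ with $\hat P(\zeta)\neq0$ has fewer than $m$ zero coordinates. Summation over $i$ therefore gives $nY/d\le n+mY$. Hence $Y\le2d$, and (2) applies. □

*Remark 1:* By Carathéodory's theorem, some PM with uniform marginals is supported on at most $1+\dim\mathcal E$ points. Thus the lower bound (1) is also at most $\ln2d$ when $n\ge2dm$.

*Corollary 3:* Let $d\ge3$, $m\ge2$ and $n\ge2dm$. Then $M_d(n,m)<m\ln d$. Every PM $P$ with uniform marginals to all bases satisfies

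$$D(P\|\mathcal E)\le\frac2{cm}\,M_d(n,m).$$

In particular, no such PM is a maximizer when $m>2/c$.

*Proof:* The matroid has no coloop. By [8, Theorem 2], a PM with divergence $m\ln d$ would have uniform marginals to all bases. This contradicts Lemma 7, since $\ln2d<2\ln d$. The displayed inequality combines Lemma 7 with Theorem 2. □

Thus there is no $d\ge3$ for which the factor in Theorem 2 can be replaced by one.

### B. Binary State Spaces

For $d=2$ and $a=0$, the numbers (7) satisfy $\alpha\beta^2=1$, so they cannot both be below one. A positive $a$ removes this obstacle at the cost of part of the degree. The second assertion below shows that some restriction on binary models is necessary.

*Theorem 3:* For every $\varepsilon>0$ there exists $c_\varepsilon>0$ such that $M\ge c_\varepsilon W$ for all models, with arbitrary state spaces, that satisfy $W\ge\varepsilon\ln|X|$. On the other hand, for every fixed $m\ge1$,

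$$\lim_{n\to\infty}M_2(n,m)=\ln2,$$

although these binary models have $W=m\ln2$.

*Proof:* For the first assertion assume $W>0$, so that $\varepsilon\le1$. Apply Lemma 3 with the base $2$. Then $m\ge W/\ln4\ge\varepsilon n/2$. It suffices to bound $M_2(n,m)/m$ from below by a positive function of $\varepsilon$. Lemma 2 does so for $m<12$.

For $m\ge12$, let $j=\lceil6/\varepsilon\rceil$ and $s=\lceil n/(2j+3)\rceil$. Then $s\le m/6+1$, so $2s\le m/2$. By Lemma 2, $n$ can be increased to $(2j+3)s$. Take $a=2s$, $r=js$ and $k=(j+1)s$. The numbers

$$\alpha=\frac j{j+1},\qquad\beta^2=\frac{(j+1)^2}{j(j+3)}$$

are below one. They and the ratio $n/r$ depend only on $\varepsilon$. Corollary 1 applies with $m-a\ge m/2$.

For the second assertion, let the pair $P,Q$ attain $M_2(n,m)$. Put $t=\frac12\|P-Q\|_1>0$ and $u=(P-Q)/t$. Then $u^+,u^-$ are PMs, and $P=(1-t)R+tu^+$, $Q=(1-t)R+tu^-$ for some PM $R$. The entropy of a mixture of two PMs exceeds the average of their entropies by an amount between $0$ and $\ln2$. Hence

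$$M_2(n,m)\le\ln2+|\Phi|,\qquad\Phi=H(u^-)-H(u^+)=\sum_xu(x)\ln|u(x)| .$$

This functional was introduced in [11].

Write $u=2^{1-n}\chi g$ with $\chi(x)=(-1)^{|x|}$, and let $\mathsf E$ now denote the mean under $U$. Then $\mathsf E|g|=1$. The marginals of $u$ to the sets of size $n-m$ vanish, so $g$ has Walsh degree less than $m$. Bonami's inequality [10, Sec. 9.1] gives $\mathsf Eg^4\le9^m(\mathsf Eg^2)^2$ for such a function. Hölder's inequality gives $(\mathsf Eg^2)^3\le(\mathsf E|g|)^2\,\mathsf Eg^4$. Therefore $\mathsf Eg^2\le9^m$.

Let $g_i$ be $g$ with the $i$th coordinate flipped. By Parseval's identity, $\sum_i\mathsf E(g-g_i)^2\le4m9^m$. So some $i$ has $\mathsf E(g-g_i)^2\le\kappa^2$, where $\kappa=2\cdot3^m\sqrt{m/n}$.

The function $\varphi(y)=y\ln|y|$ has $|\varphi'(y)|\le|y|+2|y|^{-1/2}$ for $y\ne0$. Integration gives

$$|\varphi(y)-\varphi(z)|\le(|y|+|z|)\,|y-z|+6|y-z|^{1/2}.$$

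Since $u$ sums to zero and flipping a coordinate changes the sign of $\chi$,

$$|\Phi|=\big|2\,\mathsf E\,\chi\varphi(g)\big|=\big|\mathsf E\,\chi\,[\varphi(g)-\varphi(g_i)]\big|\le2\cdot3^m\kappa+6\sqrt\kappa .$$

This tends to zero as $n\to\infty$. Lemma 2 gives the matching lower bound $\ln2$. □

## V. Discussion

When $P$ is the empirical distribution of a sample, $D(P\|\mathcal E)$ is the loss in maximized log-likelihood per observation caused by restricting to the model. For the model generated by a single set $I$, the worst loss is exactly $\ln|X_{N\setminus I}|$. Theorem 2 therefore compares a model with the best of its submodels that keep a single interaction. For variables with at least three values, all the remaining interactions together reduce the worst loss by at most an absolute factor. For large state spaces they reduce it by a vanishing fraction, however many variables there are.

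In [8], the least favorable data are linked to ideal secret-sharing schemes. Corollary 3 marks a limit of this link. For long uniform matroids of large corank and $d\ge3$, no PM with uniform marginals comes close to the maximum. A weaker cryptographic content remains. An $\mathcal A$-pair hides one bit perfectly from every group in $\mathcal A$, which is the notion of bounded indistinguishability [5]. Theorem 2 estimates how much the entropies of the two distributions can differ.

Lemma 7 is a quadratic argument, and the construction avoids it through the terms $w_yU_{S_y}$ of Lemma 4. These terms may be large in $\|\cdot\|_2$, but they carry little mass and so have little effect on entropy. Other differences between $L^2$ and $L^p$, $p<2$, for functions with vanishing low-order marginals appear in [7], [15]. Those results concern Bernstein-type and heat-smoothing inequalities and are not used here.

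The constants were not optimized. The value of $c$ given by the proof is very small, and the lower bound of Theorem 1 becomes positive only when $\ln d$ is about $24$. It remains open whether the term $\ln\ln d$ in Theorem 1 is needed. The order of $M_2(n,m)$ between the two regimes of Theorem 3 is also not determined here.

## Appendix

This appendix proves Lemma 6. It uses the classical device of expanding a function on a strip in powers of a conformal variable. The polynomials $p_k$ below are rescaled Mittag-Leffler polynomials.

Let $\gamma=\frac12\ln(1/\theta)$ and

$$\psi(w)=\frac{2\gamma}\pi\ln\frac{1+w}{1-w},\qquad|w|<1 .$$

This function is holomorphic and odd, and $|\operatorname{Im}\psi|<\gamma$. It maps $(-1,1)$ increasingly onto the real line. Let $\rho\in(0,1)$ be given by $\psi(\rho)=\pi$.

For real $z$, expand

$$e^{\mathrm iz\psi(w)}=\sum_{k\ge0}p_k(z)w^k .$$

Since $\psi(0)=0$, the coefficient $p_k$ is a polynomial in $z$ of degree at most $k$. Moreover, $p_0=1$ and $p_k(0)=0$ for $k\ge1$. The left-hand side is bounded by $e^{\gamma|z|}$ in the unit disc, so Cauchy's estimate gives $|p_k(z)|\le e^{\gamma|z|}$.

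For real $z$, define

$$G(z)=\operatorname{Re}\frac1{2\pi}\int_{-\rho}^{\rho}\sum_{k<s}p_k(z)w^k\,\psi'(w)\,dw .$$

This is a real polynomial of degree less than $s$. The measure $\psi'(w)\,dw/2\pi$ is a probability measure on $[-\rho,\rho]$, so $G(0)=1$.

If $z$ is a nonzero integer, the full series integrates to

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm izt}\,dt=0 .$$

Hence $|G(z)|$ is bounded by the tail of the series:

$$|G(z)|\le\sum_{k\ge s}e^{\gamma|z|}\rho^k=\theta^{-|z|/2}\frac{\rho^s}{1-\rho}.$$

The lemma follows with $b=\ln(1/\rho)$ and $A=(1-\rho)^{-1}\sum_{z\in\mathbb Z}|z|\,\theta^{|z|/2}$. □

## References

[1] Y. Alexandr and S. Hoşten, "Maximum information divergence from linear and toric models," arXiv:2308.15598, 2023.

[2] N. Ay, "An information-geometric approach to a theory of pragmatic structuring," *Ann. Probab.*, vol. 30, pp. 416–436, 2002.

[3] N. Ay and A. Knauf, "Maximizing multi-information," *Kybernetika*, vol. 42, pp. 517–538, 2006.

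[4] J. Bierbrauer, "Bounds on orthogonal arrays and resilient functions," *J. Combin. Des.*, vol. 3, pp. 179–183, 1995.

[5] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *Proc. CRYPTO*, 2016.

[6] J. Friedman, "On the bit extraction problem," in *Proc. 33rd IEEE Symp. Foundations of Computer Science*, 1992, pp. 314–319.

[7] P. Ivanisvili, R. Vershynin, and X. Xie, "Jackson's inequality on the hypercube," arXiv:2410.19949, 2024.

[8] F. Matúš, "Divergence from factorizable distributions and matroid representations by partitions," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, pp. 5375–5381, 2009.

[9] G. Montúfar, J. Rauh, and N. Ay, "Maximal information divergence from statistical models defined by neural networks," arXiv:1303.0268, 2013.

[10] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

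[11] J. Rauh, "Finding the maximizers of the information divergence from an exponential family," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, pp. 3236–3247, 2011.

[12] J. Rauh, "Optimally approximating exponential families," *Kybernetika*, vol. 49, 2013. Numbering follows arXiv:1111.0483.

[13] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[14] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, pp. 163–179, 1975.

[15] "A counterexample to Mendel–Naor heat smoothing for $1<p<2$," arXiv:2612.36345, 2026.
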